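# One Step of Full-Batch Adam: The Exact Spike, the Critical Learning Rate and the Spectral Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

A single large step of full-batch Adam (FB-Adam) creates a spike in the empirical spectral density (ESD) of the hidden weights of a two-layer network. Kothapalli et al. (2025) account for this by showing that, at fixed width $h$ and large input dimension $d$, the update has spectral norm of order $\sqrt{hd}$. We determine the update matrix itself, at every width, up to an error of order $\sqrt{h+d}$ in spectral norm. This has three consequences. First, the ratio of the spectral and Frobenius norms of the update converges to an explicit constant $\kappa<1$, which corrects the value $1$ implied by earlier arguments. Second, at proportional width we obtain the exact learning rate at which the spike appears, along with its location and its alignment with the teacher. Third, the large singular values below the spike are asymptotically proportional to the ordered absolute training residuals. The ESD after one step therefore has an exponential tail for Lipschitz teachers with Gaussian noise, and a power-law tail for power-law labels.

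## 1 Introduction

The weight spectra of neural networks (NNs) change in a recognizable way during training. A Marchenko–Pastur bulk first acquires outliers and later develops a heavy tail (HT) (Martin & Mahoney, 2021). Kothapalli et al. (2025) reproduced this progression without gradient noise, using a two-layer student and a single-index teacher. Their main theorem concerns the first FB-Adam update. For $n\asymp d$ samples and a large fixed width $h$, it states that the spectral and Frobenius norms of this update are both $\Theta(\sqrt{hd})$.

**Beyond orders of magnitude.** Norm estimates do not say how many outliers the step creates, where they lie, or whether they point toward the teacher. For gradient descent (GD), these questions are answered by a rank-one approximation of the gradient (Ba et al., 2022). The first Adam step is the entrywise sign of the gradient, and the sign is not stable under approximation in spectral norm. The part of the gradient that the approximation discards has entries as large as those it keeps. We analyze the sign matrix directly and prove the following:

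*The first FB-Adam update is a rank-one spike, plus a column-rescaled copy of the remaining gradient, plus a matrix whose norm has the order of that of independent random signs.*

**Intuition.** Up to row factors, each column of the gradient is a common value plus fluctuations that vary across neurons. Averaging the sign over these fluctuations gives an error function, which forms the spike. The linear response to the fluctuations retains the influence of individual samples. A sample with a large residual shifts every entry slightly, in a rank-one pattern, and taking signs does not clip this pattern.

Our contributions are the following:

- We linearize the first FB-Adam update with error $O_{\mathbb P}(\sqrt{h+d})$. There is no logarithmic loss and no restriction on the width (Theorem 4.1).
- We find the limiting constant in the spectral norm of the update (Theorem 4.2) and the exact phase transition of the weights in the learning rate (Theorem 4.3).
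- We locate the large singular values below the spike (Theorem 5.1), and deduce exponential or power-law tails according to the labels (Corollary 5.2).

## 2 Related Work

**Spikes and heavy tails under Adam.** Wang et al. (2023) observed HT spectra in shallow networks trained with Adam. The closest work to ours is Kothapalli et al. (2025), whose model we use. Their proof identifies the sign of the gradient with the sign of a rank-one matrix. Liu (2026a, Lemma 1) makes the same identification to leading order and states the resulting norm with constant $1$. Theorem 4.2 shows that this identification fails for the nonlinear activations considered here, although the order $\sqrt{hd}$ is correct. Liu (2026a,b) also derives onset times for heavy tails over many steps, under hypotheses on the spectral profile of the updates or within a Gaussian state-evolution model. We treat one step of the actual finite-sample algorithm.

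**Feature learning after a few steps.** The splitting of the gradient in (2) below comes from Ba et al. (2022), who also found the outlier transition for one GD step. Cui et al. (2024) and Dandi et al. (2024) analyze the features after a large GD step, and Moniri & Hassani (2026) describe the outliers after two steps. These analyses concern updates that are linear in the gradient.

**Nonlinear random matrices.** Linearizations are known for entrywise functions of spiked matrices with independent noise (Guionnet et al., 2023; Feldman, 2023). Benigni & Péché (2019) treat the ESD of smooth functions of a product of independent matrices. Here the function is discontinuous and the factors of the product depend on one another.

Several of our ingredients have precedents. The error function appears as the mean of a noisy sign in Balles & Hennig (2018). Barber & Kolar (2018) prove sub-Gaussianity of signs of correlated Gaussians. Removing dependence at the cost of mutual information follows Russo & Zou (2016), and averaging a telescoping sum over orderings follows Chatterjee (2008). That extreme entries govern extreme eigenvalues is familiar for matrices with independent heavy-tailed entries (Auffinger et al., 2009).

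## 3 Preliminaries and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Scalar functions act entrywise. The matrix $D_v$ is diagonal with diagonal $v$, and $\mathbf 1$ is an all-ones vector. Singular values $s_1\ge s_2\ge\cdots$ are padded with zeros. The statement $Z=O_{\mathbb P}(b)$ means that $Z/b$ is tight, and limits of random variables are in probability. The variable $z$ is standard normal, and
$$\Psi_\tau(x)=\mathbb E\operatorname{sign}(x+\tau z)=\operatorname{erf}\big(x/(\sqrt2\tau)\big).$$

**Dataset.** The $n$ samples are independent, with $x_k\sim\mathcal N(0,I_d)$ and $y_k=\sigma_*(\beta^{*\top}x_k)+\xi_k$. Here $\beta^*$ is a deterministic unit vector, and $\xi_k$ is independent centered noise of variance $\rho_e^2$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_k$. Throughout, $d\to\infty$ and $n/d\to\psi\in(0,\infty)$.

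**Learning.** The student is $f(x)=h^{-1/2}a^\top\sigma(Wx/\sqrt d)$. The initialization $\theta=(W_0,a)\in\mathbb R^{h\times d}\times\mathbb R^h$ has independent standard normal entries. We put $U=W_0/\sqrt d$, with rows $u_i$, and write $\mathbb E_\theta,\mathbb P_\theta$ for conditioning on $\theta$. Define
$$\mu_1=\mathbb E\sigma'(z),\qquad \mu_2=\mathbb E z\sigma'(z),\qquad \phi=\sigma'-\mu_1,\qquad \nu^2=\mathbb E\phi(z)^2.$$

**Assumption 3.1 (Activation).** The derivative $\sigma'$ is bounded and Lipschitz, $\mathbb E\sigma(z)=0$, $\mu_1\ne0$ and $\nu>0$.

**Assumption 3.2 (Teacher).** The link and the noise law are fixed, and $\mathbb E|\sigma_*(z)|^p+\mathbb E|\xi|^p<\infty$ for some $p>4$. The empirical law of the coordinates of $\sqrt d\,\beta^*$ converges weakly to the law of a variable $\mathsf b$.

**Assumption 3.3 (Noise).** The law of $\xi$ has a bounded density.

**Discussion.** The condition $\nu>0$ excludes only linear activations, for which the update has rank one. The empirical law in Assumption 3.2 always converges along subsequences. For a typical point $\beta^*$ of the sphere, $\mathsf b$ is standard normal. Lipschitz teachers with nondegenerate Gaussian noise satisfy the moment and density conditions. Theorems 4.2 and 4.3 do not need Assumption 3.3 and allow noiseless labels.

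### 3.1 Training Procedure

Let $G_0$ be the gradient of $\frac1{2n}\sum_k(y_k-f(x_k))^2$ with respect to $W$ at initialization. Following Kothapalli et al. (2025), we set Adam's stabilizing constant to zero. The first step is
$$W_1=W_0-\eta\widetilde G_0,\qquad \widetilde G_0=c_\beta\operatorname{sign}(G_0),\qquad c_\beta=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\tag{1}$$
where $\beta_1,\beta_2\in[0,1)$ are the decay factors. With bias correction, $c_\beta=1$.

Let $r_k=y_k-f(x_k)$ be the residuals at initialization and $\mathbf r=(r_k)_{k\le n}$. A generic sample and its residual are denoted by $(x,r)$. Then $G_0=-(nhd)^{-1/2}D_aH$, where
$$H=\mu_1\mathbf 1g^\top+B,\qquad g=\frac{X^\top\mathbf r}{\sqrt n},\qquad B=\frac{\Phi D_{\mathbf r}X}{\sqrt n},\qquad \Phi=\phi(UX^\top).\tag{2}$$
Hence $\widetilde G_0=-c_\beta D_{\operatorname{sign}(a)}S$ with $S=\operatorname{sign}(H)$.

### 3.2 Alignment and Spectral Metrics

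We write $\lambda_k=s_k(W_1)^2/d$. The alignment $\mathrm{sim}(W_1,\beta^*)$ is the absolute inner product of $\beta^*$ with a top unit right singular vector of $W_1$.

The limits of these quantities involve the following constants. Let $\mu_0^*=\mathbb E\sigma_*(z)$ and $\mu_1^*=\mathbb Ez\sigma_*(z)$, and set
$$\varrho^2=\mathbb E\sigma_*(z)^2+\rho_e^2+\mathbb E\sigma(z)^2,\qquad \tau^2=\nu^2\varrho^2+\psi(\mu_2\mu_0^*)^2.$$
With $z$ independent of $\mathsf b$, put $\mathsf g=\mu_1\big(\sqrt\psi\,\mu_1^*\mathsf b+\sqrt{\varrho^2+\psi\mu_1^2}\,z\big)$ and
$$\kappa^2=\mathbb E\Psi_\tau(\mathsf g)^2,\quad \varpi=\mathbb E\,\mathsf b\Psi_\tau(\mathsf g),\quad \chi=\sqrt\psi\,\mu_1^2\,\mathbb E\Psi_\tau'(\mathsf g),\quad \bar\alpha^2=\mathbb E\Psi_\tau'(\mathsf g)^2.\tag{3}$$
Since $\tau>0$ and $\mathsf g$ has a density, we have $0<\kappa<1$ and $\chi,\bar\alpha>0$.

## 4 The Exact Bulk+Spike Structure after One Step

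### 4.1 Linearizing the FB-Adam Update

Define
$$\varrho_\theta^2=\mathbb E_\theta r^2,\qquad \mu_\theta=\mu_2\sqrt{n/d}\;\mathbb E_\theta r,\qquad \tau_\theta^2=\nu^2\varrho_\theta^2+\mu_\theta^2,$$
and let $m=\Psi_{\tau_\theta}(\mu_1g)$ and $\alpha=\Psi'_{\tau_\theta}(\mu_1g)$, both in $\mathbb R^d$.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, for every sequence of widths $h=h(d)\ge1$,*
$$\Big\|\widetilde G_0+c_\beta D_{\operatorname{sign}(a)}\big(\mathbf 1m^\top+BD_\alpha\big)\Big\|=O_{\mathbb P}\big(\sqrt{h+d}\big).$$

The proof is in Appendix A and has two parts. A block of at most $d/2$ neurons sees at most half of the input directions. Once the residuals are decoupled from the inputs, the other directions supply Gaussian noise that smooths the sign into an error function. We then expand this function in Fourier modes. A symmetrized martingale expansion linearizes each mode when it is applied twice, the first application giving the rough bound needed for the second.

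**Theorem 4.2.** *Under Assumptions 3.1–3.2, let $h,d\to\infty$ at any relative rate. Then*
$$\frac{\|\widetilde G_0\|}{c_\beta\sqrt{hd}}\to\kappa,\qquad \frac{\|\widetilde G_0\|_F}{c_\beta\sqrt{hd}}\to1,\qquad \frac{s_2(\widetilde G_0)}{\sqrt{hd}}\to0.$$
*If also $\eta\sqrt{\min(h,d)}\to\infty$, then $s_1(W_1)/(\eta c_\beta\sqrt{hd})\to\kappa$ and $\mathrm{sim}(W_1,\beta^*)\to|\varpi|/\kappa$.*

For standard normal $\mathsf b$, put $T^2=\mu_1^2(\varrho^2+\psi\mu_1^2+\psi\mu_1^{*2})$. The Gaussian integrals in (3) give
$$\kappa^2=\frac2\pi\arcsin\frac{T^2}{T^2+\tau^2},\qquad \varpi=\mu_1\mu_1^*\sqrt{\frac{2\psi}{\pi(T^2+\tau^2)}}.$$

**Remark.** Because the relative rate is arbitrary, Theorem 4.2 also applies when $d\to\infty$ first and $h\to\infty$ afterwards. This is the large fixed width regime of Kothapalli et al. (2025). The two norms of a rank-one matrix coincide, so $\kappa<1$ rules out a rank-one update. A fraction $1-\kappa^2$ of the squared Frobenius norm lies outside the spike.

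### 4.2 The Critical Learning Rate

Let $\zeta=\sqrt{2/\pi}$. For $t>0$, let $\ell>1>\ell'$ be the eigenvalues of
$$\Gamma=\begin{pmatrix}1-2t\zeta\chi+t^2\kappa^2&-t\chi\sqrt{1-\zeta^2}\\-t\chi\sqrt{1-\zeta^2}&1\end{pmatrix}.$$

**Theorem 4.3.** *Under Assumptions 3.1–3.2, let $h/d\to\gamma\in(0,\infty)$ and $\eta c_\beta\sqrt h\to t\in(0,\infty)$. Define*
$$t_c=\frac{\sqrt\gamma}{\sqrt{\kappa^2\sqrt\gamma+\chi^2}-\zeta\chi}.$$
*If $t\le t_c$, then $\lambda_1\to(1+\sqrt\gamma)^2$ and $\mathrm{sim}(W_1,\beta^*)\to0$. If $t>t_c$, then*
$$\lambda_1\to\ell+\frac{\gamma\ell}{\ell-1}>(1+\sqrt\gamma)^2,\qquad \mathrm{sim}(W_1,\beta^*)^2\to\Big(1-\frac{\gamma}{(\ell-1)^2}\Big)\frac{t^2\varpi^2(\ell-1)}{\ell(\ell-\ell')}.$$
*In both cases $\lambda_2\to(1+\sqrt\gamma)^2$.*

Appendix B proves Theorems 4.2 and 4.3. The constant $\chi$ appears because the step partly cancels the initial output of the network, which correlates the spike with $W_0$.

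**An example.** Kothapalli et al. (2025) use a tanh student and a softplus teacher with $(n,d,h)=(2000,1000,1500)$ and $\rho_e=0.3$. For normal $\mathsf b$, the formulas evaluate to $\kappa\approx0.82$ and $t_c\approx1.8$. The predicted threshold $\eta\approx0.047/c_\beta$ agrees with their report of a spike at $\eta=0.1$ and none at $\eta=0.01$.

**A spike need not be informative.** If $\beta^*$ has $o(d)$ nonzero coordinates, then $\mathsf b=0$ and $\varpi=0$. The spike still appears above $t_c$, but it is asymptotically orthogonal to the teacher.

## 5 HT Phenomenon after One Step

At a constant learning rate, the term $BD_\alpha$ in Theorem 4.1 becomes visible in the weights. Let $|r|_{(1)}\ge\dots\ge|r|_{(n)}$ be the ordered absolute residuals, and put $c_\eta=\eta c_\beta\nu\bar\alpha\sqrt{\gamma/\psi}$.

**Theorem 5.1.** *Under Assumptions 3.1–3.3, let $h/d\to\gamma\in(0,\infty)$ and fix $\eta>0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $d$ and with probability at least $1-\varepsilon$,*
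$$\Big|\sqrt{\lambda_{k+1}}-c_\eta|r|_{(k)}\Big|\le\varepsilon|r|_{(k)}+C_\varepsilon\qquad\text{for all }1\le k\le n.$$

**Corollary 5.2.** *In the setting of Theorem 5.1, the following hold.*

*(a) Let $\sigma_*$ be Lipschitz and $\xi$ Gaussian. For every $\varepsilon>0$ there are $c,C,\delta>0$ such that, for large $d$ and with probability at least $1-\varepsilon$,*
$$c\log(n/k)\le\lambda_{k+1}\le C\log(n/k)\qquad\text{for all }1\le k\le\delta n.$$

*(b) Let $s^\vartheta\,\mathbb P(|y|>s)\to c_y\in(0,\infty)$ as $s\to\infty$, with $\vartheta>4$. If $k\to\infty$ and $k/n\to0$, then*
$$\lambda_{k+1}=(1+o_{\mathbb P}(1))\,c_\eta^2\,(c_yn/k)^{2/\vartheta}.$$

The proofs are in Appendix C. Part (a) covers the setting of Kothapalli et al. (2025). There the spike has order $d$, the next eigenvalue has order $\log d$, and the tail is exponential, so no constant learning rate gives a power law in one step. This conclusion needs the absence of logarithms in Theorem 4.1. Part (b) is the rank-size relation of a power law with density exponent $1+\vartheta/2$. It holds although every entry of the update has the same magnitude.

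## 6 Conclusion

The first FB-Adam update has an explicit two-term description at every width. The first term determines the size and direction of the spike and the learning rate at which it appears. The second transfers the tail of the residuals to the tail of the ESD. Taking signs thus changes the direction that is learned, while preserving the spectral influence of extreme samples.

## Appendix A. Proof of Theorem 4.1

Besides standard concentration and net arguments, we use two published inequalities.

**Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). If a centered Gaussian vector $(N_i)$ has covariance $\Sigma\preceq q\operatorname{diag}(\Sigma)$, then for nonnegative measurable $F_i$,
$$\mathbb E\prod_iF_i(N_i)\le\prod_i\big(\mathbb EF_i(N_i)^q\big)^{1/q}.\tag{4}$$

**Sharp matrix concentration** (Brailovskaya & van Handel, 2024, Section 2.3, applied to the self-adjoint dilation). Let $Z=\sum_kZ_k$ have independent centered real summands of size at most $d\times d$, with $\|Z_k\|\le R$. Put $v^2=\sup_{\|A\|_F=1}\mathbb E\langle A,Z\rangle^2$ and $\varsigma^2=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$. Then
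$$\mathbb E\|Z\|\le2\varsigma+C\big(v^{1/2}\varsigma^{1/2}\log^{3/4}d+R^{1/3}\varsigma^{2/3}\log^{2/3}d+R\log d\big).$$

Since $\varsigma\le v\sqrt d$, the right side is at most $C(v\sqrt d+R\log^2d)$. For unbounded summands this implies
$$(\mathbb E\|Z\|^2)^{1/2}\le C\big(v\sqrt d+\bar R\log^2d\big),\qquad \bar R^2=\mathbb E\max_k\|Z_k\|^2.\tag{5}$$
To see this, symmetrize the summands and truncate them at norm $12\bar R$. Truncation does not increase $v$, and it changes the sum with probability at most $1/144$. By Markov's inequality, the symmetrized sum exceeds $t_0=C(v\sqrt d+\bar R\log^2d)$ in norm with probability at most $1/72$. The Hoffmann-Jørgensen inequality (Ledoux & Talagrand, 1991, Proposition 6.8) then bounds its second moment by $C(t_0^2+\bar R^2)$.

### A.1 Reduction to a Block of Neurons

Given $(W_0,x)$, the output $f(x)$ is Gaussian with variance $h^{-1}\sum_i\sigma(u_i^\top x)^2$. Thus $\mathbb E|r|^p\le C$ uniformly in $h$ and $d$. By Markov's inequality it suffices to work on
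$$\mathcal G=\{\theta:\mathbb E_\theta|r|^p\le\Lambda\}$$
for an arbitrary fixed $\Lambda$. From now on, constants may depend on $\Lambda$.

Given $\theta$, the residual is a function of $x$ plus independent noise with bounded density $p_\xi$. Comparing differential entropies bounds their mutual information:
$$I_\theta(x;r)\le\tfrac12\log(2\pi e\varrho_\theta^2)+\log\|p_\xi\|_\infty\le C.\tag{6}$$

Partition the neurons into at most $C(1+h/d)$ blocks of size at most $d/2$. Until the last paragraph of this appendix, $W,U,\Phi,B,H,S$ denote the restrictions of $W_0,U,\Phi,B,H,S$ to the rows of one block. The residuals remain those of the whole network. Let $P$ project onto the row space of $U$, and let $Q=I-P$. Call the block *good* if
$$\|U\|\le3,\qquad \sum_i(\|u_i\|-1)^2\le2,\qquad \max_jP_{jj}\le3/4.$$
A block is good with probability at least $1-C/d$. Indeed, the first condition is a Gaussian norm bound. The sum in the second has mean at most $1$ and variance at most $C/d$. In the third, each $P_{jj}$ has a beta law with mean at most $1/2$ and exceeds $3/4$ with probability at most $e^{-cd}$.

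Fix $\theta\in\mathcal G$ and a good block. Set $\|A\|_\theta=(\mathbb E_\theta\|A\|^2)^{1/2}$. We write $A\approx A'$ if $\|A-A'\|_\theta\le C\sqrt d$, and $A\approx_FA'$ if $\mathbb E_\theta\|A-A'\|_F^2\le Cd$.

**Lemma A.1.** *The following hold without Assumption 3.3.*

*(i) Let $w$ be one of the vectors $x$, $(x_j^2-1)_j$, $((Px)_j^2-P_{jj})_j$, or $\varphi(Ux)-\mathbb E\varphi(z)\mathbf 1$ with $\varphi$ a fixed Lipschitz function. For every scalar variable $F$, we have $\|\mathbb E_\theta Fw\|^2\le C\,\mathbb E_\theta F^2$.*

*(ii) $\mathbb P_\theta(\|\Phi\|>C\sqrt d)\le e^{-d}$ and $\mathbb E_\theta\|\Phi\|^4\le Cd^2$.*

*(iii) The matrix $J=\mathbb E_\theta\phi(Ux)x^\top$ satisfies $JP=J$ and $\|J-\mu_2U\|_F\le C$. For deterministic $A$, we have $\mathbb E_\theta\langle A,\phi(Ux)x^\top-J\rangle^4\le C\|A\|_F^4$.*

**Proof.** The vector $\varphi(Ux)-\mathbb E\varphi(z)\mathbf 1$ is $C$-Lipschitz in $x$. The $i$th coordinate of its mean is $O(|\|u_i\|-1|)$, so the mean has bounded norm. Its one-dimensional marginals are therefore uniformly sub-Gaussian. The other vectors in (i) are centered, with covariances $I$, $2I$ and $2P\odot P\preceq2I$. Cauchy–Schwarz gives (i).

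Taking $\varphi=\phi$ shows that $\Phi$ has independent sub-Gaussian columns whose means have bounded norm. A net argument and the deterministic bound $\|\Phi\|\le Cd$ give (ii).

Row $i$ of $J$ equals $\mathbb E[z\phi(\|u_i\|z)]\,u_i/\|u_i\|$, which is within $C|\|u_i\|-1|$ of $\mu_2u_i$. This proves the first two claims of (iii). The gradient of $x\mapsto\phi(Ux)^\top Ax$ has norm at most $C\|Ax\|+\|A^\top\phi(Ux)\|$. By sub-Gaussianity, its $L^4$ norm is at most $C\|A\|_F$. The Gaussian Poincaré inequality in $L^4$ completes the proof. ∎

### A.2 Smoothing the Sign

Split $r=r'+r''$ with $r'=r1_{\{|r|\le L\}}$. Since $\varrho_\theta^2\ge\rho_e^2>0$, we can choose the constant $L$ so that $v_0:=\nu^2\mathbb E_\theta r'^2\ge c$. Define
$$\tau_j^2=v_0Q_{jj}\ge c/4,\qquad \hat x_k=r_k'Px_k+r_k''x_k,\qquad B^\circ=n^{-1/2}\sum_k\phi(Ux_k)\hat x_k^\top.$$

**Lemma A.2.** $S\approx\big[\Psi_{\tau_j}(\mu_1g_j+B^\circ_{ij})\big]_{ij}$.

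**Proof.** Regard all matrices as functions of $(X,\mathbf r)$. Let $\mathbb Q$ be the product of the marginal laws of $X$ and $\mathbf r$ under $\mathbb P_\theta$. By (6), $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le Cd$.

Let $\hat{\mathbf r}=\mathbf r'/\|\mathbf r'\|$, or zero if $\mathbf r'=0$. Let $\Pi$ project onto the vectors that are supported on $\{k:|r_k|\le L\}$ and orthogonal to $\mathbf r$. Put
$$N=n^{-1/2}\Phi D_{\mathbf r}\Pi XQ=n^{-1/2}\Phi D_{\mathbf r'}(I-\hat{\mathbf r}\hat{\mathbf r}^\top)XQ.$$
Since $QU^\top=0$ and $\Pi\mathbf r=0$, the quantities $\Phi$, $g$ and $H-N$ are functions of $\mathcal F=(\mathbf r,X-\Pi XQ)$. Under $\mathbb Q$, given $\mathcal F$, the matrix $N$ is centered Gaussian with covariance $\Sigma\otimes Q$, where
$$\Sigma=n^{-1}\Phi D_{\mathbf r'}(I-\hat{\mathbf r}\hat{\mathbf r}^\top)D_{\mathbf r'}\Phi^\top.$$

We first control the diagonal
$$\Sigma_{ii}=n^{-1}\sum_kr_k'^2\Phi_{ik}^2-n^{-1}(\Phi D_{\mathbf r'}\hat{\mathbf r})_i^2$$
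under $\mathbb P_\theta$. The first term has variance at most $C/n$. By Lemma A.1(i) with $\varphi=\phi^2$, the vector of its means is within distance $C$ of $v_0\mathbf 1$. The subtracted terms are nonnegative and sum to at most $L^2\|\Phi\|^2/n$. Therefore
$$\mathbb E_\theta\sum_i(\Sigma_{ii}-v_0)^2\le C.\tag{7}$$

Let $I_0=\{i:\Sigma_{ii}\ge v_0/2\}$. For $i\in I_0$, set
$$\bar S_{ij}=\mathbb E_{\mathbb Q}[S_{ij}\mid\mathcal F]=\Psi_{\sqrt{\Sigma_{ii}Q_{jj}}}(H_{ij}-N_{ij}).$$
Let $\Delta$ be the spectral norm of $S-\bar S$ on the rows $I_0$ when $\|\Phi\|\le C\sqrt d$, and zero otherwise. On this $\mathcal F$-measurable event, $\Sigma\otimes Q$ has bounded norm, and its diagonal is bounded below on the rows $I_0$. Hence (4) applies with a constant $q$. Together with Hoeffding's lemma it gives, for unit vectors $w,w'$ and real $s$,
$$\mathbb E_{\mathbb Q}\Big[\exp\Big(s\sum_{i\in I_0,\,j}w_iw_j'(S_{ij}-\bar S_{ij})\Big)\Bigm|\mathcal F\Big]\le e^{Cs^2}.$$
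A net argument yields $\mathbb Q(\Delta>C(\sqrt d+s))\le2e^{-s^2}$ for $s\ge0$. Thus $\mathbb E_{\mathbb Q}e^{c\Delta^2}\le e^{Cd}$. The entropy inequality returns us to the true law:
$$c\,\mathbb E_\theta\Delta^2\le\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{c\Delta^2}\le Cd.$$

By (7), the expected number of rows outside $I_0$ is bounded, and each adds at most $4d$ to the squared error. The event $\|\Phi\|>C\sqrt d$ adds at most $4d^2e^{-d}$.

It remains to replace the parameters in $\bar S$. The function $\Psi_s(x)$ is uniformly Lipschitz in $(s^2,x)$ when $s$ is bounded below. By (7), replacing $\Sigma_{ii}$ by $v_0$ costs $Cd$ in expected squared Frobenius norm. Finally,
$$B-N-B^\circ=n^{-1/2}\Phi D_{\mathbf r'}\hat{\mathbf r}\hat{\mathbf r}^\top XQ$$
has rank at most one and norm at most $L\|\Phi\|\|X\|/\sqrt n$. So $B-N\approx_FB^\circ$, and the lemma follows. ∎

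### A.3 A Sum of Independent Matrices

Define
$$V_k=\phi(Ux_k)\hat x_k^\top-r_kJ,\qquad Y_k=\frac{V_k-\mathbb E_\theta V_k}{\sqrt n},\qquad T_b=\sum_{k>b}Y_k,\qquad Y=T_0.$$
Also put $v_j=\nu^2\varrho_\theta^2-\tau_j^2=\nu^2(P_{jj}\mathbb E_\theta r'^2+\mathbb E_\theta r''^2)$.

**Lemma A.3.**

*(i) $B^\circ\approx_F\mu_\theta W+Y$ and $B\approx Y$.*

*(ii) $\mathbb E_\theta(Y_k)_{ij}^4\le C/n^2$ and $\sum_{ij}(\mathbb E_\theta Y_{ij}^2-v_j)^2\le Cd$.*

*(iii) Let $A$ be a complex matrix that depends only on the first $b$ samples, with $|A_{ij}|\le2$. Then*
$$\|A\odot T_b\|_\theta\le C\sqrt{n-b}+\epsilon_d\|A\|_\theta,\qquad \epsilon_d=Cd^{1/p-1/2}\log^3d.$$

**Proof.** Drop the sample index and write $\phi_i=\phi(u_i^\top x)$. Since $JP=J$,
$$V=(\phi(Ux)x^\top-J)(r'P+r''I).$$
Lemma A.1(iii) and Cauchy–Schwarz give
$$\mathbb E_\theta\langle A,V\rangle^2\le C\|A\|_F^2\quad\text{for deterministic }A,\qquad\text{hence}\quad\|\mathbb E_\theta V\|_F\le C.\tag{8}$$
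Note also that $\|J\|\le C$ and $\|J\|_F\le C\sqrt d$.

(i) We have
$$B^\circ-Y-\mu_\theta W=\sqrt n\,\mathbb E_\theta V+n^{-1/2}\sum_k(r_k-\mathbb E_\theta r)J+\sqrt n\,(\mathbb E_\theta r)(J-\mu_2U),$$
and each term is $\approx_F0$. Moreover $B-B^\circ=n^{-1/2}\Phi D_{\mathbf r'}XQ\approx0$ and $\mu_\theta W\approx0$.

(ii) The bound $|V_{ij}|\le C|r|(1+|x_j|+|(Px)_j|)$ and Hölder's inequality give the fourth moment, because $p>4$. Next,
$$\mathbb E_\theta Y_{ij}^2=\mathbb E_\theta\phi_i^2\hat x_j^2+O(|J_{ij}|+|\mathbb E_\theta V_{ij}|),$$
and the squares of these errors sum to at most $Cd$. Since $r'r''=0$,
$$\begin{aligned}\mathbb E_\theta\phi_i^2\hat x_j^2-v_j={}&\mathbb E_\theta\big[\phi_i^2r'^2((Px)_j^2-P_{jj})\big]+\mathbb E_\theta\big[\phi_i^2r''^2(x_j^2-1)\big]\\&+\mathbb E_\theta\big[(P_{jj}r'^2+r''^2)(\phi_i^2-\nu^2)\big].\end{aligned}$$
By Lemma A.1(i), the first two terms have bounded $\ell^2$ norm in $j$ for each $i$. The third has bounded $\ell^2$ norm in $i$ for each $j$. This proves (ii).

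(iii) Condition on the first $b$ samples, and apply (5) to the real and imaginary parts. By (8), the parameter $v^2$ is at most $C(n-b)/n$. We have $A\odot(ww'^\top)=D_wAD_{w'}$ and $\|A\odot A'\|\le\|A\|\|A'\|$. Hence
$$\|A\odot Y_k\|\le Cn^{-1/2}\|A\|(1+|r_k|)(1+\|x_k\|_\infty+\|Px_k\|_\infty).$$
The maximum of $|r_k|$ has $L^p$ norm at most $Cn^{1/p}$. The maximum of the last factor has $L^4$ norm at most $C\sqrt{\log d}$. So $\bar R\le Cd^{1/p-1/2}\sqrt{\log d}\,\|A\|$. Integrating over the first $b$ samples proves (iii). ∎

### A.4 Linearizing One Fourier Mode

All exponentials of matrices are entrywise, and $M^{\circ k}$ is an entrywise power. Let
$$F(s)=e^{\mathrm isW}-e^{-s^2/2}\mathbf 1\mathbf 1^\top,\qquad \Xi^2=\int_{\mathbb R}\frac{\|F'(s)\|^2}{1+s^2}\,ds.$$
Under the unconditional law of $W$, the entries of $F'(s)$ are independent, centered, and bounded by $|W_{ij}|+1$. Also $F(0)=0$. The sub-Gaussian norm bound and Cauchy–Schwarz therefore give
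$$\mathbb E\,\Xi^2\le Cd,\qquad \|F(s)\|\le\Xi\sqrt{|s|(1+s^2)}\quad\text{for all }s.\tag{9}$$
Below, $\wp$ denotes a factor of the form $C\sqrt\omega(1+\omega)^C$, which may change from line to line.

**Lemma A.4.** *For $\omega>0$, let $\mathcal U=e^{\mathrm i\omega(\mu_\theta W+Y)}$ and $D=\operatorname{diag}\big(e^{-\omega^2(v_j+\mu_\theta^2)/2}\big)_j$. Then*
$$\|\mathcal U-(\mathbf 1\mathbf 1^\top+\mathrm i\omega Y)D\|_\theta\le\wp\,(\sqrt d+\Xi).$$

**Proof.** Put $M=\mathbb E_\theta e^{\mathrm i\omega Y_1}$ and $Z_k=e^{\mathrm i\omega Y_k}-M$. For $0\le b<n$, let
$$A_b=e^{\mathrm i\omega(\mu_\theta W+Y_1+\dots+Y_b)}\odot M^{\circ(n-b-1)}.$$
The entries of $A_b$ have modulus at most one, and telescoping gives
$$\mathcal U=A_0\odot M+\sum_{b=0}^{n-1}A_b\odot Z_{b+1}.$$
Let $\mathrm{Sym}$ denote the average over all relabelings of the samples. It is a contraction for $\|\cdot\|_\theta$ and fixes $\mathcal U$. Moreover, $\mathrm{Sym}[A_b\odot Z_k]$ is the same for all $k>b$. Therefore
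$$\mathcal U=A_0\odot M+\sum_{b=0}^{n-1}\frac1{n-b}\,\mathrm{Sym}\Big[A_b\odot\sum_{k>b}Z_k\Big].$$

The entries of $Z_k-\mathrm i\omega Y_k$ are centered, with variance at most $C\omega^4/n^2$. These matrices are independent across $k$. Bounding spectral norms by Frobenius norms, we may replace each $Z_k$ by $\mathrm i\omega Y_k$ at a total cost of at most
$$\sum_b\frac{C\omega^2d\sqrt{n-b}}{n(n-b)}\le C\omega^2\sqrt d.$$

Next, compare $M_{ij}$ with the Gaussian characteristic function of the same variance by a Taylor expansion. This gives
$$|M_{ij}^n-e^{-\omega^2v_j/2}|\le C\omega^3n^{-1/2}+\omega^2|\mathbb E_\theta Y_{ij}^2-v_j|.$$
With Lemma A.3(ii) and (9) at $s=\omega\mu_\theta$, we get $\|A_0\odot M-\mathbf 1\mathbf 1^\top D\|\le\wp(\sqrt d+\Xi)$. Altogether,
$$\mathcal U-\mathbf 1\mathbf 1^\top D=\mathrm i\omega\sum_{b=0}^{n-1}\frac{\mathrm{Sym}[A_b\odot T_b]}{n-b}+\mathcal E,\qquad \|\mathcal E\|_\theta\le\wp(\sqrt d+\Xi).\tag{10}$$

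*First application.* Insert Lemma A.3(iii) and the bound $\|A_b\|\le d$ into (10). This yields
$$\|\mathcal U-\mathbf 1\mathbf 1^\top D\|_\theta\le\wp\,(\sqrt d+\Xi+\epsilon_d\,d\log d).\tag{11}$$
The conditional expectation of $\mathcal U$ given the first $b$ samples is $A_b\odot M$. Also $\|A_b-A_b\odot M\|_F\le C\omega^2$, because $|1-M_{ij}|\le C\omega^2/n$. By Jensen's inequality, $\tilde A_b=A_b-\mathbf 1\mathbf 1^\top D$ also satisfies the bound in (11), uniformly in $b$.

*Second application.* Since $\mathrm{Sym}[T_b]=(n-b)Y/n$, identity (10) can be rewritten as
$$\mathcal U-(\mathbf 1\mathbf 1^\top+\mathrm i\omega Y)D=\mathrm i\omega\sum_{b=0}^{n-1}\frac{\mathrm{Sym}[\tilde A_b\odot T_b]}{n-b}+\mathcal E.$$
By Lemma A.3(iii), the $\|\cdot\|_\theta$ norm of the right side is at most
$$\wp\Big(\sqrt d+\Xi+\epsilon_d\log d\,\big(\sqrt d+\Xi+\epsilon_d\,d\log d\big)\Big).$$
Because $p>4$, we have $\epsilon_d\log d\le C$ and $\epsilon_d^2\,d\log^2d\le Cd^{2/p}\log^8d\le C\sqrt d$. ∎

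### A.5 Completing the Proof

By Lemmas A.2 and A.3(i), $S\approx\hat S$, where $\hat S_{ij}=\Psi_{\tau_j}(\mu_1g_j+\mu_\theta W_{ij}+Y_{ij})$. The formula
$$\Psi_s(x)=\frac2\pi\int_0^\infty e^{-s^2\omega^2/2}\sin(\omega x)\,\frac{d\omega}\omega$$
gives
$$\hat S=\frac2\pi\int_0^\infty\operatorname{Im}\Big[\mathcal U\operatorname{diag}\big(e^{\mathrm i\omega\mu_1g_j-\tau_j^2\omega^2/2}\big)_j\Big]\frac{d\omega}\omega.$$
The diagonal factor has norm at most $e^{-c\omega^2}$ for every $g$, so the dependence between $g$ and $\mathcal U$ is harmless. The function $\wp\,e^{-c\omega^2}/\omega$ is integrable. By Lemma A.4 and Minkowski's inequality, we may replace $\mathcal U$ by $(\mathbf 1\mathbf 1^\top+\mathrm i\omega Y)D$ at cost $C(\sqrt d+\Xi)$. Since $\tau_j^2+v_j+\mu_\theta^2=\tau_\theta^2$, the resulting integral is exactly $\mathbf 1m^\top+YD_\alpha$. As $B\approx Y$ and $\|\alpha\|_\infty\le C$,
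$$\|S-\mathbf 1m^\top-BD_\alpha\|_\theta\le C(\sqrt d+\Xi).$$

On a block that is not good, the left side is at most $Cd$, because $\|B\|\le C\|\mathbf r\|\|X\|$. Such a block has probability at most $C/d$. By (9), the expected squared error of each block, restricted to $\mathcal G$, is thus at most $Cd$. The vectors $m$ and $\alpha$ are the same for all blocks, and the squared norm of a matrix is at most the sum of the squared norms of its row blocks. For the full matrices we conclude that
$$\mathbb E\big[1_{\mathcal G}\,\|S-\mathbf 1m^\top-BD_\alpha\|^2\big]\le C(h+d).$$
This proves Theorem 4.1. ∎

## Appendix B. Proofs of Theorems 4.2 and 4.3

In this appendix $h,d\to\infty$. Let $q=W_0^\top a/\|a\|$, which is a standard Gaussian vector independent of $a$.

### B.1 Identifying the Spike

**Lemma B.1.** *Under Assumptions 3.1–3.2, we have $\varrho_\theta\to\varrho$, $\tau_\theta\to\tau$, and $\|\mathbb E_\theta[rx]-\mu_1^*\beta^*+\mu_1q/\sqrt d\|\to0$.*

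**Proof.** Let $F(x)$ be either $1$ or $\sigma_*(\beta^{*\top}x)$. Averaging over $a$ gives
$$\mathbb E(\mathbb E_\theta fF)^2=\mathbb E\big(\mathbb E_\theta\sigma(u_1^\top x)F(x)\big)^2.$$
This tends to zero because $\|u_1\|\to1$, $u_1^\top\beta^*\to0$ and $\mathbb E\sigma(z)=0$. Uniform integrability, here and below, follows from the linear growth of $\sigma$.

Next, $\mathbb E_\theta f^2=a^\top Ka/h$ with $K_{ii'}=\mathbb E_\theta\sigma(u_i^\top x)\sigma(u_{i'}^\top x)$. Given $W_0$, this quadratic form has mean $\operatorname{tr}K/h\to\mathbb E\sigma(z)^2$ and variance $2\|K\|_F^2/h^2$. The expected variance is at most $C/h+2\mathbb EK_{12}^2\to0$. Thus $\mathbb E_\theta r\to\mu_0^*$ and $\varrho_\theta\to\varrho$, and hence $\tau_\theta\to\tau$.

Finally, Gaussian integration by parts gives $\mathbb E_\theta[fx]=h^{-1/2}\sum_ia_ic_iu_i$, where $c_i=\mathbb E_z\sigma'(\|u_i\|z)$. Replacing each $c_i$ by $\mu_1$ has mean squared cost $\mathbb E(c_1-\mu_1)^2\|u_1\|^2\to0$. The last claim follows from $\|a\|/\sqrt h\to1$ and $\mathbb E[yx]=\mu_1^*\beta^*$. ∎

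**Proposition B.2.** *Under Assumptions 3.1–3.2, an extension of the probability space carries $g_0\sim\mathcal N(0,I_d)$, independent of $\theta$, with the following property. If*
$$g^*=\sqrt{\psi d}\,\mu_1^*\beta^*-\sqrt\psi\,\mu_1q+\varrho g_0,\qquad m^*=\Psi_\tau(\mu_1g^*),$$
*then $\|S-\mathbf 1m^{*\top}\|=o_{\mathbb P}(\sqrt{hd})$. Moreover $\|S\|_F^2/(hd)\to1$. Under Assumption 3.3, we also have $\|g-g^*\|=o_{\mathbb P}(\sqrt d)$.*

**Proof.** We again work on $\mathcal G$.

*With Assumption 3.3.* Talagrand's (1996) inequality states that any law $\pi$ on $\mathbb R^d$ can be coupled with $\mathcal N(0,I_d)$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\mathcal N(0,I_d))$. Apply it to the law of $x_k$ given $(\theta,r_k)$, independently for each $k$. We obtain $x_k=\tilde x_k+\Delta_k$, where $\tilde x_k$ is standard Gaussian and independent of $(\theta,r_k)$. By (6), $\mathbb E_\theta\|\Delta_k\|^2\le C$.

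The vector $g_0=\sum_kr_k\tilde x_k/\|\mathbf r\|$ is standard Gaussian given $(\theta,\mathbf r)$, and
$$g=\sqrt n\,\mathbb E_\theta[rx]+\frac{\|\mathbf r\|}{\sqrt n}\,g_0+n^{-1/2}\sum_k\big(r_k\Delta_k-\mathbb E_\theta[r\Delta]\big).$$
Split at $|r|=d^{1/4}$ and use $\mathbb E_\theta\|\Delta\|^4\le Cd^2$. The last term then has second moment at most
$$\mathbb E_\theta r^2\|\Delta\|^2\le C\sqrt d+Cd^{1-(p-4)/8}=o(d).$$
Lemma B.1 and the law of large numbers give $\|g-g^*\|=o_{\mathbb P}(\sqrt d)$. Hence $\|m-m^*\|=o_{\mathbb P}(\sqrt d)$.

Summing over blocks as in A.5 gives $\|\Phi\|=O_{\mathbb P}(\sqrt{h+d})$. Split the residuals at $L=\min(h,d)^{1/4}$. Since $\mathbb Er^21_{\{|r|>L\}}\le C/L^2$,
$$\|\Phi D_{\mathbf r}\|\le L\|\Phi\|+C\sqrt h\Big(\sum_{|r_k|>L}r_k^2\Big)^{1/2}=O_{\mathbb P}\big(L\sqrt{h+d}+\sqrt{hd}/L\big).$$
So $\|B\|=o_{\mathbb P}(\sqrt{hd})$, and Theorem 4.1 gives the approximation of $S$.

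*Without Assumption 3.3.* Given $\theta$, the entry $H_{ij}$ is a normalized sum of independent copies of $r\sigma'_ix_j$, where $\sigma_i'=\sigma'(u_i^\top x)$. Its variance differs from $\varrho_\theta^2\,\mathbb E\sigma'(z)^2$ by
$$\mathbb E_\theta\big[r^2\sigma_i'^2(x_j^2-1)\big]+\mathbb E_\theta\big[r^2(\sigma_i'^2-\mathbb E\sigma'(z)^2)\big]-\big(\mathbb E_\theta r\sigma_i'x_j\big)^2.$$
By Lemma A.1(i), the squares of these differences sum to at most $Cd$ on each good block. Since $\varrho_\theta\to\varrho>0$, all but $o_{\mathbb P}(hd)$ of the variances are bounded below. The Berry–Esseen theorem gives, for fixed $s>0$,
$$\frac1{hd}\sum_{ij}\mathbb P(|H_{ij}|\le s)\le Cs+o(1).\tag{12}$$
In particular, $\|S\|_F^2/(hd)\to1$.

Now add independent $\mathcal N(0,\delta^2)$ noise to the labels, and call the resulting matrices $H^\delta$ and $S^\delta$. We have $\mathbb E(H_{ij}-H_{ij}^\delta)^2\le C\delta^2$. Using (12) with $s=\sqrt\delta$ gives
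$$\mathbb E\|S-S^\delta\|_F^2\le hd\,\big(C\sqrt\delta+o(1)\big).$$
The first part of the proof applies to $S^\delta$ for each fixed $\delta$, with constants that tend to $\varrho$ and $\tau$ as $\delta\to0$. Let $\delta=\delta_d\to0$ sufficiently slowly, and take the vector $g_0$ constructed for $S^{\delta_d}$. ∎

**Proof of Theorem 4.2.** The pairs $(m_j^*,q_j)$ are independent across $j$, and $|m_j^*|\le1$. Therefore
$$\frac{\|m^*\|^2}d\to\kappa^2,\quad \frac{\langle m^*,\beta^*\rangle}{\sqrt d}\to\varpi,\quad \frac{\langle m^*,q\rangle}d\to-\chi,\quad \frac{\|\Psi_\tau'(\mu_1g^*)\|^2}d\to\bar\alpha^2.\tag{13}$$
Indeed, all four variances are $O(1/d)$, and the means converge by Assumption 3.2. The second mean uses the uniform integrability provided by $\|\beta^*\|=1$. The third uses integration by parts in $q_j$.

Proposition B.2 and Weyl's inequality now give the claims about $\widetilde G_0$. If $\eta\sqrt{\min(h,d)}\to\infty$, then $\|W_0\|=o_{\mathbb P}(\eta\sqrt{hd})$. Hence
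$$\frac{W_1}{\eta c_\beta\sqrt{hd}}=\frac{\operatorname{sign}(a)\,m^{*\top}}{\sqrt{hd}}+o_{\mathbb P}(1)$$
in spectral norm. The top right singular vector is therefore $\pm m^*/\|m^*\|+o_{\mathbb P}(1)$, and (13) completes the proof. ∎

### B.2 The Phase Transition

We use the Wishart case of Benaych-Georges & Nadakuditi (2011, Theorem 2.1). Let $Z$ be an $h'\times d$ standard Gaussian matrix with $h'/d\to\gamma$. Let $A$ be an independent symmetric matrix of fixed rank with fixed nonzero eigenvalues. If its $k$th largest eigenvalue is $x>0$, then the $k$th largest eigenvalue of $Z^\top Z/d+A$ tends to
$$\lambda_*(x)=\begin{cases}x+\gamma x/(x-1),&x>1+\sqrt\gamma,\\(1+\sqrt\gamma)^2,&x\le1+\sqrt\gamma.\end{cases}$$
By Weyl's inequality, it is enough that the eigenvalues of $A$ converge in probability, and the limit $x=0$ is allowed.

**Proof of Theorem 4.3.** Let $u=\operatorname{sign}(a)/\sqrt h$. Write $a/\|a\|=\zeta_hu+\sqrt{1-\zeta_h^2}\,u'$ with a unit vector $u'\perp u$. Then $\zeta_h\to\zeta$. By Proposition B.2,
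$$W_1=W_0+t\,u\,m^{*\top}+o_{\mathbb P}(\sqrt d).$$
Complete $u,u'$ to an orthonormal basis that depends only on $a$. In this basis,
$$\frac{W_1^\top W_1}d=\frac{Z^\top Z}d+\frac{VV^\top}d+o_{\mathbb P}(1),\qquad V=\big[\,W_0^\top u+tm^*,\ \ W_0^\top u'\,\big],$$
where $Z$ is an $(h-2)\times d$ standard Gaussian matrix independent of $V$. For a standard Gaussian vector $q'$ independent of $(a,q,g_0)$,
$$W_0^\top u=\zeta_hq+\sqrt{1-\zeta_h^2}\,q',\qquad W_0^\top u'=\sqrt{1-\zeta_h^2}\,q-\zeta_hq'.$$
By (13), $V^\top V/d\to\Gamma$ and $V^\top\beta^*/\sqrt d\to(t\varpi,0)^\top$. It follows that $\lambda_1\to\lambda_*(\ell)$ and $\lambda_2\to\lambda_*(\ell')=(1+\sqrt\gamma)^2$.

Since $\ell'<1$, we have $\ell>1+\sqrt\gamma$ exactly when
$$\det\big((1+\sqrt\gamma)I-\Gamma\big)=(\sqrt\gamma+t\zeta\chi)^2-t^2(\kappa^2\sqrt\gamma+\chi^2)$$
is negative. This is the condition $t>t_c$.

For the alignment, the variational principle gives, for every real $s$,
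$$\lambda_{\max}\big(W_1^\top W_1/d+s\beta^*\beta^{*\top}\big)\ge\lambda_1+s\,\mathrm{sim}(W_1,\beta^*)^2.$$
For small $s$, the left side tends to $\lambda_*(\ell_s)$, where $\ell_s$ is the limiting top eigenvalue of $VV^\top/d+s\beta^*\beta^{*\top}$. This limit exists because the Gram matrix of $[V/\sqrt d,\beta^*]$ converges. The squared first coordinate of the top unit eigenvector of $\Gamma$ is $(\ell-1)/(\ell-\ell')$. First-order perturbation of the simple eigenvalue $\ell$ thus gives
$$\frac{d\ell_s}{ds}\Big|_{s=0}=\frac{t^2\varpi^2(\ell-1)}{\ell(\ell-\ell')}.$$
On $(1,\infty)$, the function $\lambda_*$ is continuously differentiable, with derivative $(1-\gamma/(x-1)^2)_+$. Letting $s\downarrow0$ and $s\uparrow0$ shows that $\mathrm{sim}(W_1,\beta^*)^2$ tends to the product of $\lambda_*'(\ell)$ and the last display. ∎

## Appendix C. Proofs of Theorem 5.1 and Corollary 5.2

**Lemma C.1.** *Let $w_0\in\mathbb R^{d'}$ be deterministic, with $d'\le C_1d$ and $\|w_0\|^2\le C_1d$. Let $w_1,\dots,w_N\in\mathbb R^{d'}$ be independent, with $\mathbb Ee^{\langle v,w_k\rangle}\le e^{C_1\|v\|^2}$ for all $v$. For $0<\varepsilon<1$, the off-diagonal part of the Gram matrix of $w_0,\dots,w_N$ has norm at most $\varepsilon d$, except with probability $4\cdot9^{N+1}e^{-c\varepsilon^2d}$.*

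**Proof.** Evaluate the quadratic form at a unit vector $(b_0,\dots,b_N)$. The terms containing $w_0$ form a centered $C\sqrt d$-sub-Gaussian variable. The remaining terms equal the average of $4\langle w_T,w_{T^c}\rangle$ over subsets $T\subseteq\{1,\dots,N\}$, where $w_T=\sum_{k\in T}b_kw_k$. With an independent standard Gaussian vector $\mathbf z$ and $|s|\le c$,
$$\mathbb Ee^{s\langle w_T,w_{T^c}\rangle}\le\mathbb Ee^{C_1s^2\|w_T\|^2}=\mathbb Ee^{\sqrt{2C_1}\,s\langle\mathbf z,w_T\rangle}\le\mathbb Ee^{2C_1^2s^2\|\mathbf z\|^2}\le e^{Cs^2d}.$$
Jensen's inequality, a Chernoff bound and a $1/4$-net of the sphere complete the proof. ∎

**Proof of Theorem 5.1.** There are now boundedly many blocks. Outside an event of probability $\varepsilon/4$, all of them are good and $\theta\in\mathcal G$ for a suitable $\Lambda$. Condition on such a $\theta$.

Fix a small $\delta>0$, and let $K=\{k:|r_k|>L\}$. A subscript $K$ restricts a matrix or vector to these samples. By Markov's inequality and $\|X\|\le C\sqrt d$, we can choose the constant $L$ so that, with probability at least $1-\varepsilon/4$,
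$$|K|\le\delta d,\qquad n^{-1/2}\|X_K^\top\mathbf r_K\|\le\delta\sqrt d.\tag{14}$$
The samples outside $K$ contribute a matrix of norm at most $L\|\Phi\|\|X\|/\sqrt n$ to $B$. Theorem 4.1 therefore gives
$$S=\mathcal L\,\operatorname{diag}\Big(\kappa\sqrt{hd},\ \big(\nu\bar\alpha\sqrt{hd/n}\;r_k\big)_{k\in K}\Big)\,\mathcal R^\top+O_{\mathbb P}(\sqrt d),\tag{15}$$
where
$$\mathcal L=h^{-1/2}\big[\mathbf 1,\ \Phi_K/\nu\big],\qquad \mathcal R=d^{-1/2}\big[m/\kappa,\ D_\alpha X_K^\top/\bar\alpha\big].$$

We claim that on (14), outside an event of probability $o(1)$, all singular values of $\mathcal L$ and $\mathcal R$ lie within $C\delta^{1/4}$ of $1$. There are at most $e^{C\delta\log(1/\delta)d}$ index sets of size at most $\delta d$. For small $\delta$, Lemma C.1 with tolerance $\delta^{1/4}$ survives a union bound over all of them. We may thus apply it as if $K$ were deterministic.

*The left factor.* Apply the lemma to $w_0=\mathbf 1$ and the centered columns of $\Phi_K$. Centering changes $\Phi_K$ by at most $C\sqrt{\delta d}$ in norm. For the diagonal of the Gram matrix, use the unconditional law of $W_0$. Given $x_k$, the entries of $\phi(Ux_k)$ are independent and bounded, and $\max_k|\|x_k\|/\sqrt d-1|\to0$. Hoeffding's inequality gives $\max_k|\|\phi(Ux_k)\|^2/h-\nu^2|\to0$. This proves the claim for $\mathcal L$.

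*The right factor.* For deterministic $K$, define $m'$ and $\alpha'$ like $m$ and $\alpha$, with the samples in $K$ removed from $g$. Given $\theta$, they are independent of $X_K$. Apply Lemma C.1 conditionally, with $w_0=m'$ and $w_k=D_{\alpha'}x_k$ for $k\in K$. Bernstein's inequality gives $|\|D_{\alpha'}x_k\|^2-\|\alpha'\|^2|\le\delta^{1/4}d$ except with probability $2e^{-c\sqrt\delta d}$. Both bounds then hold for all sets of size at most $\delta d$ at once.

For the actual set $K$, (14) gives $\|m-m'\|+\|\alpha-\alpha'\|\le C\delta\sqrt d$. Hence $|\alpha_j-\alpha_j'|\le\sqrt\delta$ outside a set of at most $C\delta d$ coordinates. By another union bound, every submatrix of $X$ with at most $C\delta d$ rows and columns has norm at most $C\sqrt{\delta\log(1/\delta)d}$. Since $\alpha$ and $\alpha'$ have bounded entries,
$$\|(D_\alpha-D_{\alpha'})X_K^\top\|\le C\delta^{1/4}\sqrt d.$$
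Finally, $\|m\|^2/d\to\kappa^2$ and $\|\alpha\|^2/d\to\bar\alpha^2$ by Proposition B.2 and (13). This proves the claim for $\mathcal R$.

The singular values of the product in (15) are therefore those of its diagonal factor, up to factors $1+O(\delta^{1/4})$. The first diagonal entry is the largest in modulus, because $\max_k|r_k|=O_{\mathbb P}(n^{1/p})$. For $k>|K|$, the $(k+1)$th singular value of the product vanishes, while $|r|_{(k)}\le L$. Now use $W_1=W_0+\eta c_\beta D_{\operatorname{sign}(a)}S$, the bound $\|W_0\|=O_{\mathbb P}(\sqrt d)$, and Weyl's inequality. Choosing $\delta$ small in terms of $\varepsilon$ proves the theorem. ∎

**Proof of Corollary 5.2.** With probability tending to one, $\|U\|\le C$, $\|a\|\le2\sqrt h$ and $|\mathbb E_\theta f|\le1$. For such $\theta$, the function $f$ is $C$-Lipschitz, so $f(x)$ is uniformly sub-Gaussian. The residuals are independent given $\theta$.

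(a) Here $r$ is also uniformly sub-Gaussian. For $k\le n/e$ and $s=C\sqrt{\log(n/k)}$,
$$\mathbb P_\theta(|r|_{(k)}>s)\le(en/k)^k\,\mathbb P_\theta(|r|>s)^k\le(k/n)^k.$$
These probabilities sum to $o(1)$.

For the lower bound, shifting a centered Gaussian cannot decrease its two-sided tail. So for $s=c\sqrt{\log(n/k)}$ and $k\le\delta n$ with $\delta$ small,
$$\mathbb P_\theta(|r|>s)\ge\mathbb P(|\xi|>s)\ge\sqrt{k/n}.$$
The number of absolute residuals above $s$ is binomial with mean at least $\sqrt{kn}\ge2k$. It is smaller than $k$ with probability at most $e^{-\sqrt n/8}$. Thus $|r|_{(k)}\asymp\sqrt{\log(n/k)}$ simultaneously for all $k\le\delta n$. Apply Theorem 5.1 with a tolerance below $\min(\varepsilon,c_\eta)/2$, and decrease $\delta$ to absorb its additive constant.

(b) We have $\mathbb P_\theta(|f(x)|>\sqrt s)\le2e^{-cs}$. Hence $s^\vartheta\,\mathbb P_\theta(|r|>s)\to c_y$, uniformly over the above $\theta$. For fixed $b>0$, the number of absolute residuals exceeding $b(c_yn/k)^{1/\vartheta}$ is binomial with mean $(1+o(1))b^{-\vartheta}k$. Chebyshev's inequality gives $|r|_{(k)}/(c_yn/k)^{1/\vartheta}\to1$. In particular $|r|_{(k)}\to\infty$, and Theorem 5.1 gives the result. ∎

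## Appendix D. Limitations and Future Work

**Later steps.** Our results concern one step, Gaussian inputs and a zero stabilizing constant. Corollary 5.2(a) shows that one step at a constant learning rate cannot explain the heavy tails observed for Lipschitz teachers. We do not analyze the later steps or the test loss.

**The bulk and heavier labels.** The error in Theorem 4.1 has the same order as the bulk, so it does not determine the limiting bulk density at a constant learning rate. The proof needs $p>4$, which restricts Corollary 5.2(b) to density exponents above $3$. We also leave open whether Theorems 4.1 and 5.1 hold without label noise.
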